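# Capped $k$-Center Without Violations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In capped clustering every point has a color, and no color may make up more than an $\alpha$ fraction of any cluster. Ahmadian et al. [1] introduced the problem for the $k$-center objective and gave a constant-factor approximation that may exceed the cap by two points per color and cluster. To our knowledge, constant-factor approximations that respect the cap for an arbitrary number of colors were known only when $1/\alpha$ is an integer. We give a deterministic polynomial-time algorithm that respects the cap exactly for every $\alpha$ and any number of colors. Its approximation ratio is an absolute constant. The algorithm chooses centers and quotas without looking at the colors, and then assigns the points by a flow computation. We also show that the result does not extend to overlapping groups: with seven binary attributes, the problem is NP-hard to approximate within $n^{1-\varepsilon}$.

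## 1 Introduction

Many applications of clustering require that no single group dominate a cluster. A group of advertising keywords should not be controlled by one advertiser, a committee should not be controlled by one party, and a group of anonymized records should not reveal a sensitive value through its frequency. Ahmadian et al. [1] formalized this requirement as *$\alpha$-capped clustering*. The number of colors in such applications can be as large as the number of advertisers or diagnoses, so it cannot be treated as a constant.

The standard approach is to solve a linear program and round it, which violates the constraint by a few points [1, 5, 6]. This is a serious loss in a small cluster: with $\alpha=0.4$, an additive violation of two allows four out of five points to share a color. The violation also cannot be repaired one cluster at a time. If one color makes up exactly $40\%$ of the data, then every cluster size must be a multiple of five.

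The difficulty is arithmetic. A cluster of size $s$ can hold $\lfloor\alpha s\rfloor$ points of a color, so it wastes the fractional part of $\alpha s$. Large clusters can waste less per point than small ones, but they are only available where the data is dense. On a tight instance, an algorithm cannot waste more in total than the optimum does.

**Our Contributions and Outline.** Section 2 reviews earlier work and Section 3 defines the problem. Section 4 gives a constant-factor approximation for capped $k$-center with no violation, for every $\alpha$ and any number of colors (Theorem 4.5). Its main ingredient is a color-blind choice of cluster sizes whose waste is competitive with that of every feasible clustering of a given radius, both in total and region by region. Section 4 also states our hardness result for overlapping groups (Theorem 4.7). All proofs are in the Appendix.

## 2 Related Work

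Ahmadian et al. [1] gave a $3$-approximation for capped $k$-center with additive violation $2$, and a $12$-approximation without violation for $\alpha=1/2$. When $1/\alpha$ is an integer, a capped cluster splits into sets of at least $1/\alpha$ distinctly colored points, and the diversity algorithm of Li, Yi and Zhang [13] leads to a constant ratio. For other values of $\alpha$ no such splitting exists, and minimal capped sets can have many different sizes. The best polynomial-time guarantee we know in that case is the simple ratio $O(k)$, obtained by making each component of a threshold graph one cluster.

Capped clustering belongs to the line of work on proportional representation started by Chierichetti et al. [7]. Bera et al. [5] and Bercea et al. [6] handle arbitrary lower and upper bounds, with additive violations. Constant ratios for $k$-center without violation are known when each cluster must reproduce the global proportions exactly [6, 15]. Esmaeili et al. [9] point out the lack of true approximations for general bounds, and recent work on the problem still incurs violations [10].

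For $k$-median, exact fairness is possible with a constant ratio in time exponential in $k$ [4], or with ratio $O(\log k)$ in time exponential in the number of colors [8]. Bandyapadhyay et al. [3] and Vakilian [16] avoid violations for a different constraint, which bounds the ratio between any two colors by an integer. The paper [3] also proves $n^{1-\varepsilon}$-hardness for that $k$-median problem with overlapping groups. Our hardness result concerns $k$-center and uses only fourteen groups.

We use the threshold method of Hochbaum and Shmoys [11]. Passing leftover points along a spanning tree is familiar from capacitated and exactly fair $k$-center [2, 6, 12], where one block size serves the whole instance. Here the block size varies across the instance, and the main work lies in passing leftovers from a dense region to a sparse one.

## 3 Problem Statement

We are given a set $X$ of $n$ points in a metric space, a color for each point, an integer $k$, and a rational $\alpha\in(0,1)$. A set $C\subseteq X$ is *capped* if it has at most $\alpha|C|$ points of each color. We must choose at most $k$ centers in $X$ and assign every point to a center so that every cluster is capped. The objective is the largest distance from a point to its center, and its optimal value is $\mathrm{OPT}$. A disjoint union of capped sets is capped, so the instance is feasible exactly when $X$ is capped. We assume this throughout.

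Let $t=\lceil1/\alpha\rceil$, so that $(t-1)\alpha<1\le t\alpha$. Every nonempty capped set has at least $t$ points. We write $\omega(s)=\alpha s-\lfloor\alpha s\rfloor$, and $f(S)=\sum_{x\in S}f(x)$ for any weight function $f$.

An integer $q\ge t$ is *efficient* if $\lfloor\alpha q\rfloor/q>\lfloor\alpha s\rfloor/s$ for all $1\le s<q$. These are the denominators of the classical best lower approximations of $\alpha$. The smallest efficient integer is $t$.

Given a guess $R$, the *threshold graph* joins points at distance at most $2R$. We write $\operatorname{dist}$ for the number of hops in this graph, $N[x]$ for the closed neighborhood of $x$, and $n_x=|N[x]|$. Let $q_x$ be the largest efficient integer not exceeding $n_x$, and set
$$p_x=\lfloor\alpha q_x\rfloor,\qquad r_x=\frac{p_x}{q_x}=\max_{1\le s\le n_x}\frac{\lfloor\alpha s\rfloor}{s}.$$
We call $r_x$ the *rate* of $x$. Note that $r_x<r_y$ if and only if $q_x<q_y$.

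For the analysis we take $R=\mathrm{OPT}$ and fix an optimal solution. Let $O_x$ be the optimal cluster containing $x$. Then $O_x\subseteq N[x]$, so $n_x\ge t$ and every component of the threshold graph is a union of optimal clusters. Define
$$\operatorname{val}(x)=\lfloor\alpha|O_x|\rfloor/|O_x|.$$
We have $\operatorname{val}(x)\le r_x\le\alpha$. For an optimal cluster $O$, the number $\operatorname{val}(O)$ is a positive integer, and it bounds the number of points of any one color in $O$.

## 4 Algorithms and Theoretical Guarantees

We treat each component of the threshold graph separately. A component is *small* if one of its points is within five hops of all the others, and a small component becomes a single cluster. In Algorithm 1 and Lemmas 4.1–4.4, $X$ denotes a component that is not small.

### 4.1 Algorithm for the Cluster Sizes: SizePlan

A *triple* is a set of three points whose pairwise hop distances lie between $3$ and $6$. Its *weight* is the largest $n_x$ among its members.

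> **Algorithm 1: SizePlan**
>
> 1. **Leaders.** Scan all triples by nonincreasing weight. Keep a triple if the neighborhoods of its members are disjoint from those of the members of all triples kept so far. Members of kept triples are *sites*. In each kept triple, one site with the largest $n_x$ is the *leader* and the other two are its *spares*. Let $V$ be the set of leaders.
> 2. **Homes.** If $x\in N[v]$ for a site $v$, let $h(x)$ be the leader of largest rate within $15$ hops of $v$. Otherwise let $h(x)$ be the leader of largest rate within $14$ hops of $x$. Break ties by a fixed order.
> 3. **Tree.** Join leaders $c,c'$ with $\operatorname{dist}(c,c')\le33$ by an edge of weight $\min(r_c,r_{c'})$. Take a maximum spanning tree and root it anywhere. Simultaneously for every leader $c$, consider its children of rate larger than $r_c$, pick one of largest rate, and make the others children of that one. In the resulting tree, a *peak* is a leader whose rate exceeds that of its parent.
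> 4. **Blocks.** For each site $v$, choose a *block* $A_v\subseteq N[v]$ of $q_v$ points. Each leader receives its own block. The blocks of its two spares go to its peak child if it has one, and to the leader itself otherwise. Every point $x$ outside the blocks goes to $h(x)$.
> 5. **Remainders.** Process the non-root leaders $c$ from the leaves upward. Let $m_c$ be the number of points that $c$ now holds. Let $\hat q_c$ and $\hat r_c$ be the smaller block size and the smaller rate among $c$ and its parent. Choose an integer $s_c\in(m_c-\hat q_c,m_c]$ maximizing $\lfloor\alpha s_c\rfloor-\hat r_cs_c$. Send a *remainder* of $m_c-s_c$ points of $A_c$ to the parent. The root keeps all its points, so $s_c=m_c$ there.
> 6. **Return** $V$ and the *quotas* $U_c=\lfloor\alpha s_c\rfloor$.

Let $\phi(x)$ be the leader that holds $x$ at the end, so that $s_c=|\phi^{-1}(c)|$. The clusters of $\phi$ need not be capped. They serve only to determine the quotas.

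**Lemma 4.1.** *SizePlan is well defined, and the following hold.*

- *(a) The optimal clusters $O_v$ of the sites $v$ are distinct.*
- *(b) Every point satisfies $\operatorname{dist}(x,h(x))\le16$ and $r_{h(x)}\ge r_x$.*
- *(c) Tree edges span at most $66$ hops. Each leader has at most one peak child, and that child is within $33$ hops. For any $r$, two leaders within $33$ hops of each other whose rates exceed $r$ are joined by a tree path on which all rates exceed $r$.*
- *(d) We have $\operatorname{dist}(x,\phi(x))\le67$ for all $x$, and $U_c\ge1$ for all $c$. If $c$ is not the root, then $U_c\ge\hat r_cs_c$.*

A non-root leader that is not a peak can keep a multiple of its block size. It then uses its points at least as efficiently as the optimum does. A peak can only send a small remainder to its parent, so it may lose quota. We show that an integrality argument recovers this loss over the dense region below the peak. The two spare blocks make the losses of nested peaks telescope, which gives a bound for every region.

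Set $\Delta=81$. For $S\subseteq V$, the *boundary* $B(S)$ consists of the leaders in $S$ that are within $\Delta$ hops of $V\setminus S$, together with the leaders in $V\setminus S$ that are within $\Delta$ hops of $S$. Let $\tilde U_c=U_c$, except that $\tilde U_c=\alpha s_c$ at the root.

**Lemma 4.2.** *For every $S\subseteq V$,*
$$\tilde U(S)\ \ge\ \operatorname{val}(\phi^{-1}(S))-4\alpha|B(S)|.$$
*Moreover, $U(V)\ge\operatorname{val}(X)$.*

The factor $\alpha$ in the error term is what keeps the final ratio independent of $\alpha$.

### 4.2 Algorithm for the Assignment: CappedAlg

Let $L_c=\lceil U_c/\alpha\rceil$. A cluster with at least $L_c$ points, and at most $U_c$ of each color, is capped. Note that $L_c\le s_c$ and $(t-1)U_c<L_c\le tU_c$.

> **Algorithm 2: CappedAlg**
>
> Try all pairwise distances $R$, including $0$, in increasing order.
>
> 1. Build the threshold graph. Reject $R$ if some $n_x<t$.
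> 2. Make each small component one cluster, centered at a point within five hops of all its points. Reject $R$ if one of these clusters is not capped.
> 3. Run SizePlan on every other component. By an integral flow with lower bounds, assign each point to a leader within $14\Delta+1$ hops so that each leader $c$ gets at least $L_c$ points, and at most $U_c$ of each color. Reject $R$ if this is impossible.
> 4. If there are at most $k$ clusters, **return** them.

To show that the flow exists, we first remove the boundary error of Lemma 4.2 by enlarging the radius. For $Z\subseteq X$, let $Z^+$ be the set of points within $14\Delta$ hops of $Z$. Define
$$e(c)=L_c-(t-1)U_c,\qquad e^*(x)=1-(t-1)\operatorname{val}(x).$$
Then $e(c)\ge1$ and $e^*(x)>0$, and $e^*(O)$ is a positive integer for each optimal cluster $O$.

**Lemma 4.3.** *For every $Z\subseteq X$ and every chain $S_0\subseteq\dots\subseteq S_{t-1}\subseteq V$,*
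$$\operatorname{val}(Z)\le U(Z^+\cap V),\tag{1}$$
$$e(S_{t-1})+\sum_{i=0}^{t-2}U(S_i)\ \le\ e^*(S_{t-1}^+)+\sum_{i=0}^{t-2}\operatorname{val}(S_i^+).\tag{2}$$

Inequality (1) ensures that the quotas have room for every color. Inequality (2) ensures that the lower bounds $L_c$ can be met within the quotas.

**Lemma 4.4.** *For $R=\mathrm{OPT}$, the assignment in Step 3 of CappedAlg exists.*

These lemmas give our main result.

**Theorem 4.5.** *For every $\alpha$ and any number of colors, CappedAlg runs in polynomial time and returns at most $k$ capped clusters of radius at most $2270\cdot\mathrm{OPT}$.*

**Remark 4.6.** SizePlan never reads the colors, and the analysis uses only that the reference solution is capped and has radius at most $R$. The same leaders and quotas therefore work for every coloring that admits such a solution.

### 4.3 Overlapping Groups

Suppose instead that each point has several attributes, as in [5], and the cap applies to every value of every attribute. A constant number of groups is then enough to rule out any useful approximation.

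**Theorem 4.7.** *For every fixed $\varepsilon>0$, capped $k$-center with seven binary attributes, and with $\alpha$ part of the input, is NP-hard to approximate within $n^{1-\varepsilon}$.*

## A Useful Facts

**Fact A.1.** *Let $q$ be efficient, $p=\lfloor\alpha q\rfloor$ and $\lambda=\omega(q)$.*

- *(a) $\omega(s)\ge\lambda$ for $1\le s\le q$. In particular, $\lambda\le\omega(1)=\alpha$.*
- *(b) If $q'>q$ is efficient, then $\lambda\ge1/q'$.*
- *(c) For every integer $m\ge q$, some integer $s\in(m-q,m]$ satisfies $q\lfloor\alpha s\rfloor-ps\ge\lfloor\lambda(m-q)\rfloor$.*

*Proof.* (a) Suppose $\omega(s)<\lambda$ for some $s<q$. Then $\alpha(q-s)>p-\lfloor\alpha s\rfloor$, so $\lfloor\alpha s\rfloor+\lfloor\alpha(q-s)\rfloor\ge p$. One of the sizes $s$ and $q-s$ therefore achieves a ratio of at least $p/q$, contradicting efficiency.

(b) Let $p'=\lfloor\alpha q'\rfloor$. Then $\lambda=\alpha q-p\ge(p'q-pq')/q'$, and the numerator is a positive integer.

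(c) Efficiency implies $\gcd(p,q)=1$. Put $z=\lfloor\lambda(m-q)\rfloor$ and choose $s\in(m-q,m]$ with $ps\equiv-z\pmod q$. The integer $(z+ps)/q$ is at most $(\lambda+p)s/q=\alpha s$, and hence at most $\lfloor\alpha s\rfloor$. ∎

**Fact A.2** (Mendelsohn–Dulmage [14]). *In a bipartite graph, if one matching covers a set $P$ of left vertices and another covers a set $Q$ of right vertices, then some matching covers $P\cup Q$.*

## B Omitted Proofs

### Proof of Lemma 4.1

(a) The neighborhoods of the sites are pairwise disjoint, and $O_v\subseteq N[v]$.

(b) Since the component is not small, every $x$ starts a shortest path of six hops. The points at positions $0$, $3$ and $6$ form a triple of weight at least $n_x$. This triple is either kept or blocked by a kept triple of no smaller weight. So some leader of rate at least $r_x$ lies within $6+2+6=14$ hops of $x$. If $x\in N[v]$, that leader is within $15$ hops of $v$. Thus $h$ is well defined and satisfies (b).

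(c) Every point is within $14$ hops of a leader and $X$ is connected, so the graph of Step 3 is connected. The path property holds for the maximum spanning tree by the cycle property.

The modification replaces an edge from $c$ to a child $c''$ by a path $c,c',c''$, where $c'$ is a sibling of $c''$ with $r_{c'}\ge r_{c''}$. This preserves the path property, and the new edge spans at most $66$ hops. A moved leader is not a peak, so every peak retains its original parent edge. Each leader retains at most one child of larger rate.

(d) A point outside the blocks travels at most $16$ hops. A point in a spare's block travels at most $1+6+33$ hops, and a point in a leader's block at most $1+66$.

When a non-root leader $c$ is processed it holds $A_c$. Hence $m_c\ge q_c\ge\hat q_c$, and the remainder can be taken from $A_c$. The interval $(m_c-\hat q_c,m_c]$ contains a multiple of $\hat q_c$, at which the objective of Step 5 is nonnegative. Therefore $U_c\ge\hat r_cs_c>0$. The root holds at least $t$ points, so its quota is positive too. ∎

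### Proof of Lemma 4.2

Call the clusters $O_v$ of the sites *anchors*. We view $\phi$ as the result of three stages:

1. Every point $x$ goes to its home $h(x)$.
2. Each block $A_v$ is shipped from $h(v)$ to the leader that receives it in Step 4, at price $p_v$.
3. The remainder of each non-root leader $c$ is shipped to its parent, at price $\hat r_c$ per point.

The *account* of a leader $c$ is
$$Y_c=\operatorname{val}(h^{-1}(c))+(\text{prices of shipments into }c)-(\text{prices of shipments out of }c).$$

For $0\le r<r_c$, the *raised account* $Y_c^r$ differs from $Y_c$ in two ways. Each point $x$ outside the anchors is valued at $\max(\operatorname{val}(x),r)$. Each incoming remainder, from a child $c'$, is priced at $\max(\hat r_{c'},r)$ per point. Thus $Y_c^0=Y_c$, and $Y_c^r$ is nondecreasing in $r$.

**Claim B.1.** *Let $0\le r<r_c$. If $c$ is not a peak, then $\tilde U_c\ge Y_c^r$. If $c$ is a peak, then*
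$$U_c-Y_c^r>\omega(\hat q_c)-1/\hat q_c.$$
*For $r=0$, both bounds remain true if, for any chosen set of sites $v$, every point of $A_v$ is valued at $r_v$ instead.*

*Proof.* Let $P$ be the account before subtracting the outgoing remainder. It accounts for the $m_c$ points held by $c$, in parts of four kinds:

- individual points that lie in no site's neighborhood;
- incoming blocks;
- incoming remainders;
- for each site $v$ with $h(v)=c$, the set $N[v]\setminus A_v$, which is credited with the value of $N[v]$ minus $p_v$.

We claim that each part is credited at most $r_c$ times its size. For the first three kinds, this follows from Lemma 4.1(b) and Steps 4 and 5.

For the fourth kind, every point of $N[v]$ has value at most $r_c$. If $v$ is a chosen site, the value of $A_v$ cancels $p_v$ and the bound follows. Otherwise it suffices to show
$$\operatorname{val}(O_v)-p_v\le r_c(|O_v|-q_v).$$
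If $|O_v|\ge q_v$, the left side is at most $r_v(|O_v|-q_v)$, and $r_v\le r_c$. If $|O_v|<q_v$, Fact A.1(a) bounds the left side by $\alpha(|O_v|-q_v)$. This is at most the right side, because $r_c\le\alpha$ and $|O_v|-q_v<0$.

Hence $P\le r_cm_c$. At the root this gives $Y_c^r\le\alpha s_c=\tilde U_c$. Any other non-peak has $\hat r_c=r_c$, so $Y_c^r\le r_cs_c\le U_c$ by Lemma 4.1(d).

Now let $c$ be a peak, and write $q=\hat q_c$, $p=\lfloor\alpha q\rfloor$ and $\lambda=\omega(q)$. The two spare blocks from its parent have sizes at most $q$. By Fact A.1(a), the price of each is at least $\lambda$ below $\alpha$ times its size. So $P\le\alpha m_c-2\lambda$, and
$$qY_c^r-ps_c=qP-pm_c\le\lambda m_c-2q\lambda.$$
By Fact A.1(c) and the choice of $s_c$,
$$qU_c-ps_c>\lambda m_c-q\lambda-1.$$
Subtracting and dividing by $q$ proves the claim. ∎

For a peak $c$, its *region* $K_c$ is the component containing $c$ in the tree restricted to leaders of rate greater than $\hat r_c$. The leader $c$ is the topmost vertex of $K_c$, so $K_c$ does not contain the root. Any two regions are nested or disjoint.

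**Claim B.2.** *For every peak $c$, we have $U(K_c)\ge Y^{\hat r_c}(K_c)\ge Y(K_c)$.*

*Proof.* Write $K=K_c$, $q=\hat q_c$ and $r=\hat r_c=p/q$. We use induction on $|K|$.

If $c'\in K\setminus\{c\}$ is a peak, then its parent lies in $K$. Hence $\hat r_{c'}>r$ and $K_{c'}\subseteq K\setminus\{c\}$. So $K\setminus\{c\}$ is a disjoint union of such regions and of non-peaks. By induction, monotonicity of the raised accounts, and Claim B.1,
$$U(K)-Y^r(K)>-1/q.\tag{3}$$

We next show that $qY^r(K)-p\,s(K)$ is an integer. It is a signed sum of terms $q\cdot(\text{value or price})-p\cdot(\text{size})$, taken over the points whose home is in $K$ and over the shipments into and out of leaders of $K$.

- Blocks contribute integers.
- A remainder shipped within $K$ has a price above $r$ per point. It is not raised, so its two terms cancel.
- A remainder entering $K$ comes from a leader of rate at most $r$, so it is raised to exactly $r$ per point. The remainder leaving $K$ has the same price per point. These contribute zero.
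- All points of an anchor have the same home, so anchors contribute integers.
- A non-anchor point with $\operatorname{val}(x)\le r$ is raised to $r$ and contributes zero.
- Let $O$ be a non-anchor optimal cluster whose points have value above $r$. By Lemma 4.1(b), their homes have rates above $r$ and are pairwise within $16+1+16=33$ hops. By Lemma 4.1(c), either all or none of these homes lie in $K$. So $O$ contributes an integer.

Therefore $q(U(K)-Y^r(K))$ is an integer, and by (3) it is nonnegative. ∎

We now prove the lemma. Fix $S$ and write $B=B(S)$. Call a site $v$ *split* if $\{h(v)\}\cup\phi(A_v)$ meets both $S$ and $V\setminus S$.

Let $c$ be the leader of the triple of $v$. All leaders in $\{h(v)\}\cup\phi(A_v)$ are within $66$ hops of $c$. They are also within $81$ hops of $h(v)$: the bound is $15+66$ if $v=c$, and $21+33$ if $v$ is a spare. So if $v$ is split, both $c$ and $h(v)$ belong to $B$. In particular, at most $3|B|$ sites are split.

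Let $Y'$ be the unraised accounts obtained by valuing each point of $A_v$ at $r_v$ for every split site $v$. Then $Y'$ agrees with $Y$ outside $B$.

**Claim B.3.** $\tilde U(S)\ge Y'(S)-\alpha|B|$.

*Proof.* Call a peak $c\in S$ *good* if $K_c\cap B=\emptyset$, and *bad* otherwise. The region of a good peak lies in $S$, since it is connected by edges of at most $66$ hops. The maximal such regions are disjoint, and $\tilde U-Y'$ has nonnegative sum on each of them by Claim B.2.

Every remaining leader of $S$ is a non-peak or a bad peak. By Claim B.1, non-peaks contribute nonnegatively. Consider a bad peak $c$ with $\hat q_c=q$, and let $q^+$ be the next efficient integer, which exists because $q_c>q$. By Claim B.1 and Fact A.1(b), this peak contributes at least $-(1/q-1/q^+)$.

For a fixed $q$, the regions of the peaks with $\hat q_c=q$ are disjoint, so at most $|B|$ of these peaks are bad. Summing over $q$, the total loss is at most
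$$|B|\sum_q\left(\frac1q-\frac1{q^+}\right)\le\frac{|B|}{t}\le\alpha|B|.\qquad∎$$

**Claim B.4.** $Y'(S)\ge\operatorname{val}(\phi^{-1}(S))-3\alpha|B|$.

*Proof.* Points outside the blocks contribute equally to $Y'(S)$ and $\operatorname{val}(\phi^{-1}(S))$. So do the blocks of sites that are not split, because their shipments do not cross between $S$ and $V\setminus S$.

Let $v$ be split. At $h(v)$, the value of $A_v$ cancels the price of shipping it. Its contribution to $Y'(S)$ is therefore the net price of the part of $A_v$ that ends in $S$. This part is empty, the whole block, its remainder, or the block without its remainder. If the remainder has $\rho$ points, Fact A.1(a) gives, in the three nonempty cases,
$$p_v\ge\alpha q_v-\alpha,\qquad \hat r_v\rho\ge\alpha\rho-\alpha,\qquad p_v-\hat r_v\rho\ge\alpha(q_v-\rho)-\alpha.$$
The middle inequality uses $\rho<\hat q_v$. Since $\operatorname{val}\le\alpha$ pointwise, each split site loses at most $\alpha$. ∎

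Claims B.3 and B.4 give the first statement of the lemma. For $S=V$ it reads $\tilde U(V)\ge\operatorname{val}(X)$. Since $U(V)=\lfloor\tilde U(V)\rfloor$ and $\operatorname{val}(X)$ is an integer, the second statement follows. ∎

### Proof of Lemma 4.3

For $Z\subseteq X$ and $j\in\{1,\dots,6\}$, let $Z^{(j)}$ be the set of leaders within $2j\Delta$ hops of $Z$. We write $\mathbb E_j$ for the average over $j$.

**Claim B.5.** *Let $a:V\to[1,\infty)$ and $b:X\to[0,\infty)$, with $b(O_c)\ge1$ for every leader $c$. Then*
$$a(Z^+\cap V)-b(Z)\ \ge\ \mathbb E_j\Big[a(Z^{(j)})-b(\phi^{-1}(Z^{(j)}))+5|B(Z^{(j)})|\Big],\tag{4}$$
$$b(Z^+)-a(Z\cap V)\ \ge\ \mathbb E_j\Big[b(\phi^{-1}(Z^{(j)}))-a(Z^{(j)})+5|B(Z^{(j)})|\Big].\tag{5}$$

*Proof.* Define the disjoint layers
$$\Lambda_j=\{c\in V:(2j-1)\Delta<\operatorname{dist}(c,Z)\le(2j+1)\Delta\}.$$
Then $B(Z^{(j)})\subseteq\Lambda_j$. By Lemma 4.1(d), $\phi$ maps every point of $O_c$ to a leader within $68<\Delta$ hops of $c$. Fix $j$.

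For (4), the set $Z^+\cap V$ contains $Z^{(j)}$ and, disjointly from it, the layers $\Lambda_l$ with $l>j$. The set $\phi^{-1}(Z^{(j)})$ contains $Z$ and, disjointly from it, the clusters $O_c$ for $c\in\Lambda_l$ with $l<j$. Hence
$$a(Z^+\cap V)-b(Z)\ge a(Z^{(j)})-b(\phi^{-1}(Z^{(j)}))+\sum_{l\ne j}|\Lambda_l|.$$

For (5), the set $Z^{(j)}$ contains $Z\cap V$ and, disjointly from it, the layers with $l<j$. The set $Z^+$ contains $\phi^{-1}(Z^{(j)})$ and, disjointly from it, the clusters $O_c$ for $c\in\Lambda_l$ with $l>j$. This gives the same extra term $\sum_{l\ne j}|\Lambda_l|$.

Both inequalities follow by averaging, since $\mathbb E_j\sum_{l\ne j}|\Lambda_l|=5\,\mathbb E_j|\Lambda_j|$. ∎

*Inequality (1).* Every $T\subseteq V$ satisfies
$$U(T)-\operatorname{val}(\phi^{-1}(T))+5|B(T)|\ge0.$$
For $T\in\{\emptyset,V\}$ this is immediate from Lemma 4.2. Any other $T$ is left by a tree edge, so $|B(T)|\ge1$, and we combine Lemma 4.2 with $U(T)\ge\tilde U(T)-1$. Now apply (4) with $a=U$ and $b=\operatorname{val}$.

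*Inequality (2).* Apply (5) to $S_{t-1}$ with $(a,b)=(e,e^*)$, and to each of $S_0,\dots,S_{t-2}$ with $(a,b)=(U,\operatorname{val})$. For each $j$, the sets $T_i=S_i^{(j)}$ form a chain. Write $T=T_{t-1}$, and let $\mu_c=\min\{i:c\in T_i\}$ for $c\in T$. Each $c\in T$ lies in exactly $t-1-\mu_c$ of the sets $T_0,\dots,T_{t-2}$. After adding the $t$ inequalities, it therefore suffices to prove
$$\sum_{c\in T}(L_c-\mu_cU_c)\ \le\ \sum_{c\in T}\big(s_c-\mu_c\operatorname{val}(\phi^{-1}(c))\big)+5\sum_{i=0}^{t-1}|B(T_i)|.\tag{6}$$

If every $T_i$ is $\emptyset$ or $V$, then $\mu_c$ is constant on $T$. In this case (6) follows from $L_c\le s_c$ and $U(V)\ge\operatorname{val}(X)$.

Otherwise $\sum_i|B(T_i)|\ge1$. Every non-root leader has $L_c-\mu_cU_c\le s_c-\mu_c\tilde U_c$. At the root we have $U_c>\alpha(L_c-1)$ and $\mu_c\alpha<1$, so
$$L_c-\mu_cU_c\le(1-\mu_c\alpha)L_c+\mu_c\alpha\le s_c-\mu_c\tilde U_c+1.$$
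By Lemma 4.2 and the inclusion $B(T\setminus T_i)\subseteq B(T)\cup B(T_i)$,
$$\begin{aligned}
\sum_{c\in T}\mu_c\big(\operatorname{val}(\phi^{-1}(c))-\tilde U_c\big)
&=\sum_{i=0}^{t-2}\Big(\operatorname{val}(\phi^{-1}(T\setminus T_i))-\tilde U(T\setminus T_i)\Big)\\
&\le4\alpha\sum_{i=0}^{t-2}\big(|B(T)|+|B(T_i)|\big)\ \le\ 4\sum_{i=0}^{t-1}|B(T_i)|.
\end{aligned}$$
The last step uses $(t-1)\alpha<1$. Adding the error of $1$ at the root gives (6). ∎

### Proof of Lemma 4.4

Say that a leader *reaches* the points within $14\Delta+1$ hops of it. Give each leader $c$ exactly $U_c$ slots of each color, and join each slot to the points of that color that $c$ reaches.

**Claim B.6.** *Some matching between points and slots covers all points.*

*Proof.* It suffices to check Hall's condition for a set $W$ of points of one color. Let $Z$ be the union of the optimal clusters that meet $W$. These clusters are capped, so (1) gives $|W|\le\operatorname{val}(Z)\le U(Z^+\cap V)$. Every leader in $Z^+$ reaches a point of $W$. ∎

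**Claim B.7.** *Some matching covers $L_c$ slots of every leader $c$.*

*Proof.* Consider the network with the following arcs:

- from the source to each leader $c$, of capacity $L_c$;
- from $c$ to a node $(c,g)$ for each color $g$, of capacity $U_c$;
- from $(c,g)$ to each point of color $g$ that $c$ reaches, of infinite capacity;
- from each point to the sink, of capacity $1$.

Take a finite cut, and let $S$ be the set of leaders on its source side. For $c\in S$, let $J_c$ be the set of colors $g$ with $(c,g)$ on the sink side. Let $\Gamma$ be the set of points that are reached by some $c\in S$ and have a color outside $J_c$. These points lie on the source side, so the capacity of the cut is at least
$$\sum_{c\notin S}L_c+\sum_{c\in S}|J_c|U_c+|\Gamma|.$$
It remains to show $\sum_{c\in S}(L_c-|J_c|U_c)\le|\Gamma|$.

Terms with $|J_c|\ge t$ are nonpositive. With $S_i=\{c\in S:|J_c|\le i\}$, the other terms sum to the left side of (2).

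We bound the right side of (2) one optimal cluster at a time. A cluster $O$ that misses $S_{t-1}^+$ contributes nothing. Otherwise let $i$ be the least index such that $O$ meets $S_i^+$. Then $O$ contributes at most
$$e^*(O)+(t-1-i)\operatorname{val}(O)=|O|-i\operatorname{val}(O).$$
Some $c\in S_i$ reaches all of $O$, and at most $i\operatorname{val}(O)$ points of $O$ have a color in $J_c$. So the contribution is at most $|O\cap\Gamma|$. Summing over $O$ bounds the right side of (2) by $|\Gamma|$.

Every cut thus has capacity at least $\sum_cL_c$, and an integral maximum flow gives the matching. ∎

By Fact A.2, one matching covers all points and also all the slots covered in Claim B.7. This is the required assignment. ∎

### Proof of Theorem 4.5

There are $O(n^2)$ guesses and $O(n^3)$ triples, and every step takes polynomial time. Any clustering that is returned has at most $k$ clusters. It is capped, because small components are checked directly and $U_c\le\alpha L_c$ for every leader.

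Consider the guess $R=\mathrm{OPT}$. All $n_x$ are at least $t$, and each small component is capped because it is a union of optimal clusters. Step 3 succeeds by Lemma 4.4. Each small component contains an optimal cluster, and each leader has its own optimal cluster by Lemma 4.1(a). So there are at most $k$ clusters.

The algorithm therefore stops at some $R\le\mathrm{OPT}$. Each hop has length at most $2R$, so the radius is at most $2R(14\Delta+1)=2270R$. ∎

## C NP-Hardness for Overlapping Groups

We prove Theorem 4.7. Encode the attributes of a point as a *type* in $\{\pm1\}^7$. A cluster $C$ is capped exactly when the sum of its types has $\ell_\infty$ norm at most $(2\alpha-1)|C|$.

Let $\tau_0$ be the all-ones type. Let $\tau_1,\dots,\tau_4$ be the columns of the $7\times4$ matrix with rows
$$\pm(1,1,-1,-1),\quad\pm(1,-1,1,-1),\quad\pm(1,-1,-1,1),\quad(1,-1,-1,-1).$$
These four columns are linearly independent. For $f\in\mathbb Z^4$,
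$$\Big\|\tau_0+\sum_{i=1}^4f_i\tau_i\Big\|_\infty\le1\iff f\in\{(0,0,0,0),(1,1,1,1)\}.\tag{7}$$
Indeed, the first six rows force all $f_i$ to be equal, and the last row then requires $|1-2f_1|\le1$.

We reduce from 4-dimensional matching, which is NP-complete. Its input consists of four disjoint classes of elements and $m$ quadruples, each with one element from each class. The question is whether some of the quadruples cover every element exactly once. We may assume that every element appears in a quadruple.

**Construction.** Take the incidence graph of elements and quadruples, and replace each edge by a path of length $D\ge3$. Use the shortest-path metric, truncated at $2D$. The vertex of a quadruple is a *hub*. The *star* of an element consists of its vertex and the interior vertices of its paths.

For an element of class $i$, put one point of type $\tau_i$ at its vertex. Put two points, of types $\tau_i$ and $-\tau_i$, at every other vertex of its star. Let $W$ be the number of points placed so far. At each hub, put $W+1$ points of type $\tau_0$ and $W$ points of type $-\tau_0$. Set $k=n$ and $2\alpha-1=1/(2W+1)$.

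**A matching gives radius at most $1$.** On each path of each chosen quadruple, shift the points of type $\tau_i$ one step toward the hub. Form one cluster at each vertex that then holds points. Element vertices are empty, and the types at each interior vertex sum to zero. Hub clusters have at least $2W+1$ points and are capped by (7).

**Radius below $D/2$ gives a matching.** In such a solution, each cluster meets at most one hub and at most one star of each class. A cluster that meets a hub can only meet the stars of that hub's four elements. The types in any cluster with fewer than $2W+1$ points sum to zero.

The clusters that meet a given hub contain at most $3W+1<2(2W+1)$ points in total. So at most one of them has a nonzero type sum, and that sum has norm at most $1$. Their total type sum is $\tau_0+\sum_if_i\tau_i$, where $f_i$ is the number of their points of type $\tau_i$ minus the number of type $-\tau_i$. By (7), $f$ is all zeros or all ones. Choose the quadruple in the second case.

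A cluster that meets no hub has at most $W$ points, so its types sum to zero. By linear independence, it takes equally many points of types $\tau_i$ and $-\tau_i$ from each star. Each star has an excess of exactly one point of type $\tau_i$. Hence each element lies in exactly one chosen quadruple.

**The gap.** Feasibility can be checked directly, and an infeasible instance has no matching. On feasible instances, an approximation ratio below $D/2$ decides the matching problem. Since $n=O(m^2D)$, taking $D$ to be a sufficiently large fixed power of $m$ gives $D/2>n^{1-\varepsilon}$. ∎

## D Limitations

We have not optimized the constant in Theorem 4.5, and it is far from the ratio $3$ available with additive violations [1]. The algorithm relies on all colors sharing one cap, because this gives a single ordering of cluster sizes by efficiency. It does not handle color-specific caps or lower bounds on proportions. The analysis also moves points freely within a constant multiple of the optimal radius, so it gives no guarantee for capped $k$-median or $k$-means.
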